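# Order-Optimal Near-Hover Positioning of a Payload Tethered to Multiple UAVs Under Odometry Noise and Drifting Multi-source Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can drones hold a cable-suspended payload at a prescribed pose when only their own positions are measured and unknown forces act on every body? We determine the best worst-case steady-state error over all causal controllers, up to constant factors. The setting is the nonlinear taut-cable model with known parameters and bounded thrust, near a nondegenerate hover, with small disturbances and initial errors. Let $\eta$ bound the position noise and $L$ the rate of change of the disturbances, both small. For a non-vertical bar carried by two drones, the optimal error has order
$$\eta+\min\{L,\eta^{2/3}\}+(\eta L^2)^{1/3}+L^4 ,$$
a law with five regimes. For a rigid body carried by three, four or five drones, the second term disappears, provided no cable lies in a plane containing all the hooks. With six drones only $\eta$ remains. Explicit filters and controllers attain these orders. If $L>0$ and there are fewer drones than payload degrees of freedom, any controller that lets the drones come to rest has a worst-case error at least proportional to the disturbance bound, however small $\eta$ and $L$ are.

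## I. Introduction

### A. Motivation

Cooperative aerial transportation is simpler and cheaper if the payload carries no sensors. The difficulty is that a drone cannot tell a tilted cable from a lateral wind. Xu et al. [1] made this precise for a bar carried by two drones, which is exposed to four types of lumped disturbance. With constant disturbances, the linearization at an equilibrium is observable under mild conditions when at most two types are present, and unobservable otherwise.

The stated purpose of that analysis is sensorless manipulation of the payload pose. In flight, however, all four disturbances are present, they drift, and the odometry is noisy. The controller can gain information by moving the drones, but the same motion may shake the payload. A rank test cannot weigh these effects. We therefore ask what positioning accuracy is achievable at all, and how it depends on the team.

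### B. Related Works

With the payload state available, flatness-based and geometric designs control its full pose [2], [3]. Estimators without payload sensors have been developed for two drones [1], [4], for larger teams in agile flight [5], and recently for single drones [6], [7]. Gabellieri et al. [8] quantify the static pose error of a beam under parameter uncertainty for a given force-based controller. To our knowledge, no earlier work bounds the error of all controllers from below, or proves a matching guarantee with drifting disturbances on every body.

Several ideas used below have earlier sources. Internal forces can move the carriers while the load stays still, as studied for non-stop flight in [9], [10]; a sinusoidal internal force for two carriers appears in [10]. Revealing a hidden state by a fast probing signal is established in sensorless motor control [11], and time-varying output feedback for poorly observable systems goes back at least to Coron [12]. The quantity $(\eta L^2)^{1/3}$ is the classical accuracy of a second derivative estimated from noisy data [13], [14], where lower bounds also rest on indistinguishable signals. Our loop scalings are those of high-gain design [15].

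### C. Contributions

Under the local assumptions of Section II, we obtain the following.

- We find the order of the optimal error, for every ratio of small noise to small drift, for the two-drone bar and for rigid bodies carried by three to six drones (Theorem 1).
- We construct indistinguishable trajectories of the nonlinear plant against an arbitrary controller. They also show that, under drift, a team with fewer drones than payload degrees of freedom must never settle (Theorem 2).
- We give a windowed pose and disturbance filter, combine it with bounded-thrust feedback, and prove the closed-loop accuracy with all disturbances acting together.

## II. Problem Formulation

This section gives the model, the disturbance class and the main results. Units are fixed, $|\cdot|$ is the Euclidean norm, and symbols without the index $i$ are stacked over the drones.

### A. Nominal Model

As in [1], drone $i\in\{1,\dots,n\}$ has mass $m_i$ and position $p_i$, its thrust vector $u_i$ is the input, and $e_3$ points down. A taut massless cable of length $l_i$ joins it to a hook on the payload.

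The payload has mass $m_0$ and is a point ($N=3$), a bar ($N=5$) or a rigid body ($N=6$). Its pose $x\in\mathbb R^N$ consists of the displacement of the center of mass followed by local attitude coordinates. The target is $x=0$. Hook $i$ is at $a_i(x)$, and $A_i(x)=\partial a_i/\partial x$. Including disturbances, the dynamics are
$$m_i\ddot p_i=u_i+m_ige_3+\mu_i+d_i, \tag{1a}$$
$$M(x)\ddot x+\Gamma(x,\dot x)=\gamma+d_0-A(x)^\top\mu, \tag{1b}$$
$$l_iq_i=a_i(x)-p_i,\qquad |q_i|=1,\qquad \mu_i=T_iq_i . \tag{1c}$$
Here $M$ is positive definite, $\Gamma$ is quadratic in $\dot x$, $\gamma=(m_0ge_3,0)$, and $T_i$ is the tension. Let $J(x,q)$ be the $n\times N$ matrix with rows $q_i^\top A_i(x)$. We abbreviate $A=A(0)$, $A_i=A_i(0)$, $M_0=M(0)$ and $J(q)=J(0,q)$.

**Assumption 1 (nondegenerate hover).** For $d=0$ there is an equilibrium at $x=0$, marked by a star, with all $T_i^*>0$, $\operatorname{rank}A=N$ and $\operatorname{rank}J(q^*)=n$.

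Thus forces at the hooks can produce any wrench, and the cable lines are independent. In particular $n\le N$. Put $P_i=I-q_i^*q_i^{*\top}$. We call the team **rich** if internal forces can tilt every cable in every direction:
$$\{P_i\sigma_i:\sigma\in\ker A^\top\}=(q_i^*)^\perp\quad\text{for all }i .$$

*Rigid body.* Assumption 1 forces the hooks to be non-collinear. Opposite forces along the line through two hooks are internal. Hence the team is rich unless some cable lies in a plane containing all the hooks.

*Two-drone bar.* Here $a_1=p_0+\rho_1q_0$ and $a_2=p_0-\rho_2q_0$, where $q_0$ is the unit axis, $\rho_1,\rho_2>0$ and $\rho=\rho_1+\rho_2$. The attitude coordinate $\phi$ is the component of $q_0$ orthogonal to $q_0^*$. We always take $q_0^*$ non-vertical, and choose axes with $q_0^*\perp e_2$. The equilibrium cable forces are
$$\mu_1(s)=\tfrac{\rho_2}{\rho}m_0ge_3-s\,q_0^*,\qquad \mu_2(s)=\tfrac{\rho_1}{\rho}m_0ge_3+s\,q_0^*,\qquad s\in\mathbb R. \tag{2}$$
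The kernel of $A^\top$ is spanned by $(-q_0^*,q_0^*)$, and neither cable is parallel to $q_0^*$. So Assumption 1 holds for every choice $s=s^*$, and this team is not rich.

### B. Disturbance Analysis

The disturbance $d=(d_0,d_1,\dots,d_n)$ consists of a generalized force on the payload and a force on each drone. For the bar, these are the four types in [1], with the rotational one written in the coordinate $\phi$. Let $z=(x,\dot x,q-q^*,\dot q)$. The only measurement is $y=p+\nu$.

**Assumption 2.** We have $|z(0)|\le D$ and $|d(t)|\le D$, the function $d$ is $L$-Lipschitz, and the noise $\nu$ is measurable with $|\nu(t)|\le\eta$.

Such a triple $(z(0),d,\nu)$ is a *scenario*. The zero triple is the *nominal* scenario.

### C. Problem Statement

Fix a sufficiently small $r>0$ (see Section III-A) and define the flight envelope
$$|z|\le r,\qquad |u-u^*|\le r. \tag{3}$$
A controller is any causal map $y\mapsto u$. It may depend on the model and on $r,D,\eta,L$. It is *admissible* if every scenario has a closed-loop solution on $[0,\infty)$ and all closed-loop solutions satisfy (3). Define
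$$\mathrm{err}=\sup\,\limsup_{t\to\infty}|x(t)|,\qquad \mathcal E(\eta,L)=\inf\,\mathrm{err}. \tag{4}$$
The supremum is over scenarios and their solutions, and the infimum is over admissible controllers. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the plant, the equilibrium and $r$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is $D_0>0$ such that for each $D\in(0,D_0]$ there is $\eta_0>0$ with the following property. For all $0<\eta\le\eta_0$ and $0\le L\le\eta_0$:*

*(a) For the two-drone bar,*
$$\mathcal E\asymp\eta+\min\{L,\eta^{2/3}\}+(\eta L^2)^{1/3}+L^4 .$$

*(b) For a rich team with $n<N$,*
$$\mathcal E\asymp\eta+(\eta L^2)^{1/3}+L^4 .$$

*(c) For $n=N$, $\ \mathcal E\asymp\eta$.*

*(d) For every team with $n<N$, the formula in (b) holds whenever $\eta\le L^2$.*

**Table I. Order of the optimal error**

| Drift rate | Two-drone bar | Rich team, $n<N$ | $n=N$ |
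|---|---|---|---|
| $L\le\eta$ | $\eta$ | $\eta$ | $\eta$ |
| $\eta\le L\le\eta^{2/3}$ | $L$ | $(\eta L^2)^{1/3}$ | $\eta$ |
| $\eta^{2/3}\le L\le\eta^{1/2}$ | $\eta^{2/3}$ | $(\eta L^2)^{1/3}$ | $\eta$ |
| $\eta^{1/2}\le L\le\eta^{1/10}$ | $(\eta L^2)^{1/3}$ | $(\eta L^2)^{1/3}$ | $\eta$ |
| $L\ge\eta^{1/10}$ | $L^4$ | $L^4$ | $\eta$ |

The disturbance size $D$ does not appear in these orders. It returns if the drones stop moving.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $n<N$, $\eta>0$ and $0<L\le D\le r$. Suppose an admissible controller has a nominal solution along which $x$, $q$ and $u$ converge and $(\dot x,\dot q)\to0$. Then $\mathrm{err}\gtrsim D$.*

## III. Observability Analysis

This section records the structure of (1), constructs motions that no controller can distinguish, and derives the lower bounds. We assume $\eta,L\le D\le r$ throughout. In Propositions 1 and 2, $\eta$ and $L$ are also sufficiently small.

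### A. Model Fundamentals

Let $\mathsf m=\operatorname{diag}(m_1,\dots,m_n)$. Differentiating (1c) twice gives $q_i\cdot\ddot p_i=q_i\cdot\ddot a_i+l_i|\dot q_i|^2$. Substituting (1a) and (1b) yields
$$(\mathsf m^{-1}+JM^{-1}J^\top)\,T=-(q_i\cdot u_i/m_i)_i+(\text{a smooth function of }z,d). \tag{5}$$
So tensions and accelerations are smooth in $(z,u,d)$, and $T$ and $\ddot x$ depend on $u$ only through the products $q_i\cdot u_i$. In the envelope,
$$|T-T^*|+|\ddot x|\lesssim|z|+|d|+\sum_i|q_i^*\cdot(u_i-u_i^*)|,\qquad \ddot p=W(u-u^*)+O(|z|+|d|). \tag{6}$$
The constant matrix $W$ acts as $1/m_i$ on $(q_i^*)^\perp$. On the components along the cables it equals $\mathsf m^{-1}-\mathsf m^{-1}(\mathsf m^{-1}+JM_0^{-1}J^\top)^{-1}\mathsf m^{-1}$, with $J=J(q^*)$. This is positive definite because $J$ has rank $n$. Hence $W$ is invertible.

Let $Z(x,q)$ be a smooth matrix whose orthonormal columns span $\ker J(x,q)$. Write $Z(q)=Z(0,q)$ and $Z_*=Z(q^*)$. A virtual displacement that fixes $p$ lies in $\ker J$. Therefore $\vartheta=(p,\xi)$, with $\xi=Z_*^\top x$, is a local chart of the configuration space. In this chart,
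$$\ddot\vartheta=F(\vartheta,\dot\vartheta,u)+G(\vartheta)d. \tag{7}$$
Since $d$ acts on every body, $G$ has a smooth right inverse $G^+$.

We take $r\le1$ so small that these statements hold on the envelope of radius $2r$ with $|d|\le r$. We also require there that $T_i\ge T_i^*/2$ and $\|Z-Z_*\|\le1/2$.

We use two elementary tools. If $|f|\le X$ and $|\ddot f|\le Y$ on an interval of length $\sqrt{X/Y}$ with endpoint $t$, Taylor's formula gives Landau's inequality
$$|\dot f(t)|^2\lesssim XY. \tag{8}$$
For a window $[t_0,t_0+\tau]$ with $\tau\le1$ and a fixed $\psi\in C_c^\infty(0,1)$, write $\langle\psi,f\rangle=\int_0^1\psi(\theta)f(t_0+\tau\theta)\,d\theta$. If $Q,\dot Q,\ddot Q$ are bounded, then
$$\langle\psi,Q\ddot f\rangle=O(\tau^{-2}\sup|f|),\qquad \langle\psi,f\rangle=O(\tau^2\sup|\ddot f|)\ \text{ if }\psi\perp1,\theta . \tag{9}$$
We fix a nonnegative $\psi_0\in C_c^\infty(0,1)$ of integral one. We also fix a smooth ramp $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

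### B. Indistinguishable Motions

The next lemma turns an approximate solution into an exact one that produces the same data. Subscripts $p$ and $\xi$ denote the two parts of a vector in the chart $\vartheta$.

**Lemma 1.** *There is $c_0>0$ with the following property. Let $n<N$, $0<\eta\le L$ and $\Theta=(\eta L^2)^{1/3}$. Let $(\vartheta,u)$ be a nominal solution of an admissible controller. Let $\vartheta^r=\vartheta+\Delta$, where $\dot\Delta$ is locally Lipschitz, $\Delta(0)=\dot\Delta(0)=0$, $|\Delta|+|\dot\Delta|\le c_0$ and $|\Delta_p|\le\eta/2$. Suppose that*
$$\ddot\vartheta^r-F(\vartheta^r,\dot\vartheta^r,u)=g_1+g_2,$$
*where $g_1$ is Lipschitz and*
$$|g_1|\le c_0D,\qquad |\dot g_1|+|g_1||\dot\vartheta^r|\le c_0L,\qquad |g_2|\le c_0\Theta. \tag{10}$$
*Then $2\,\mathrm{err}\ge\limsup|\Delta_\xi|-\eta/2$.*

*Proof.* Run a second copy $\vartheta'$ of the plant from the same initial state with the same input $u$. Put $e=\vartheta'-\vartheta^r$ and $\kappa=\kappa_0(L/\eta)^{1/3}$, and choose the disturbance
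$$d'=G^+(\vartheta')(g_1+f),\qquad \dot f=-3\kappa f-3\kappa^2\dot e-\kappa^3e,\qquad f(0)=0 .$$
Then $\ddot e=f-g_2+O(|e|+|\dot e|)$. In the time $\kappa t$, the vector $S=(\kappa^2e,\kappa\dot e,f)$ obeys a fixed linear system with all eigenvalues equal to $-1$. It starts at zero and is forced by $-g_2+O(|S|/\kappa_0)$.

Fix $\kappa_0$ large. Then $|S|\lesssim c_0\Theta$ while $\vartheta'$ stays in the doubled envelope, and for small $c_0$ this bound keeps it there. Consequently
$$|e|\lesssim c_0\eta,\qquad |\dot e|+|f|\lesssim c_0\Theta\le c_0L,\qquad |\dot f|\lesssim c_0\kappa\Theta\lesssim c_0L .$$
With (10) and $c_0$ small, this gives $|e|\le\eta/2$, $|d'|\le D$ and $|\dot d'|\le L$.

The noise $\nu'=p-p'$ has norm at most $\eta$ and reproduces the nominal measurement. So $\vartheta'$ is a closed-loop solution of a valid scenario. Finally, $|x|+|x'|\ge|\xi'-\xi|\ge|\Delta_\xi|-\eta/2$. ∎

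### C. Lower Bounds for Every Team

**Proposition 1.** *Every admissible controller has $\mathrm{err}\gtrsim\eta$. If $n<N$, it also has $\mathrm{err}\gtrsim(\eta L^2)^{1/3}+L^4$.*

*Proof.* **The term $\eta$.** Translate all bodies of a nominal solution by a vector of length $\eta/\sqrt n$, and cancel the translation by constant noise. This gives another closed-loop solution, so $2\,\mathrm{err}\ge\eta/\sqrt n$.

**The term $\Theta=(\eta L^2)^{1/3}$.** If $L\le\eta$, then $\Theta\le\eta$ and we are done. Otherwise take $\Delta=c_1\Theta\chi(t)\iota$, where $\iota$ is a unit vector with $\iota_p=0$. The residual in Lemma 1 is $O(c_1\Theta)$, so the lemma applies with $g_1=0$ for small $c_1$. Thus $c_1\Theta\le2\,\mathrm{err}+\eta/2\lesssim\mathrm{err}$.

**The term $L^4$.** Let $L>0$. Let $Z_1(t)$ be the first column of $Z(x(t),q(t))$ and $Z_1^*$ its equilibrium value. For $0<\tau\le1$, apply only the disturbance $d_0=L\tau\sin(t/\tau)Z_1^*$. The tensions drop out of the projected equation
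$$Z_1^\top(M\ddot x+\Gamma-\gamma)=Z_1^\top d_0 .$$
Eventually $|x|\le X:=2\,\mathrm{err}$, and then $\Gamma=O(X)$ by (8). Bounded thrust makes $\dot Z_1$ and $\ddot Z_1$ bounded.

Choose $\psi\perp1,\theta$ with $\int\psi\sin\theta\,d\theta=1$, and test on a late window with $t_0\in2\pi\tau\mathbb Z$. By (9), the left side is $O(X/\tau^2+\tau^2)$. The right side equals $L\tau\,(Z_1(t_0)\cdot Z_1^*+O(\tau))$, which is at least $L\tau/4$ for small $\tau$. Taking $\tau$ to be a small multiple of $L$ gives $X\gtrsim L^4$. ∎

**Proof of Theorem 2.** Decreasing $\eta$ only removes scenarios, so we may take $\eta\le L$ arbitrarily small. Let $\vartheta_\infty,u_\infty$ be the limits and let $\iota$ be as above. Put
$$\Delta=c_1D\,\chi(t/t_1-1)\,\iota,\qquad g_1=F(\vartheta_\infty,0,u_\infty)-F(\vartheta_\infty+\Delta,0,u_\infty).$$
For small $c_1$ we have $|g_1|\le c_0D$. Both $g_1$ and the remaining residual $g_2$ vanish for $t\le t_1$. As $t_1\to\infty$, the quantities $|g_2|$ and $|\dot g_1|+|g_1||\dot\vartheta^r|$ tend to zero uniformly in $t$. Lemma 1 gives $2\,\mathrm{err}\ge c_1D-\eta/2$. ∎

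### D. The Additional Obstruction for Two Drones

Two drones cannot leave the vertical plane of the bar without moving the bar. An accurate controller therefore keeps them near that plane, and there it learns little about a sideways offset.

**Proposition 2.** *For the two-drone bar, every admissible controller has $\mathrm{err}\gtrsim\min\{L,\eta^{2/3}\}$.*

*Proof.* Decreasing $L$ only removes scenarios, so we assume $L\le\eta^{2/3}$ and prove $\mathrm{err}\gtrsim L$. By Proposition 1 we may assume $\eta\le L$. We may also assume $X:=2\,\mathrm{err}\le L$. Fix a nominal solution and a time $t_0$ after which $|x|\le X$. Put $o_i=e_2\cdot q_i$ and $\omega=(x,o)$.

*Step 1: the cables stay near the plane.* By (1b) and (8), $A^\top\mu=\gamma-M_0\ddot x+O(X)$. For each $i$ there is a virtual displacement $\varsigma_i$ that moves hook $i$ by $e_2$ and fixes the other hook. It satisfies $\varsigma_i^\top\gamma=e_2\cdot\mu_i^*=0$. Hence
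$$T_io_i=-\varsigma_i^\top M_0\ddot x+O(X).$$
Let $t\ge t_0+1$ and $V=|o_i(t)|>0$. Since $\ddot o_i$ is bounded, there is a window on one side of $t$, of length $\tau\asymp\sqrt V$ with $\tau\le1$, on which $o_i$ keeps its sign and $|o_i|\ge V/2$. Testing with $\psi_0$ gives $V\lesssim X/V$. Together with (8), this yields
$$|\omega|\lesssim X^{1/2},\qquad |\dot\omega|\lesssim X^{1/4}\qquad(t\ge t_0+1). \tag{11}$$

*Step 2: sensitivity to a sideways shift.* The vector $\hat e=(e_2,0)\in\mathbb R^5$ lies in $\ker J(q^*)$, so $\iota=(0,Z_*^\top\hat e)$ is a unit vector. Write $\delta$ for the derivative along $\iota$ in the chart $\vartheta$. Then $J(x,q)\,\delta x=0$ and $Z_*^\top\delta x=Z_*^\top\hat e$, while $J(x,q)\hat e=o$. Therefore
$$\delta x=\hat e+O(|o|),\qquad \delta q_i=e_2/l_i+O(|o|).$$
By (5), $F$ is a sum of three parts: the terms $u_i/m_i$, a smooth function of $(\vartheta,\dot\vartheta)$, and smooth functions of $\vartheta$ times the products $q_i\cdot u_i$. So, up to $O(|o|)$, the input enters $\delta F$ only through $q_i\cdot u_i$ and $e_2\cdot u_i$, with coefficients smooth in $\vartheta$. Along the solution, (1) gives
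$$q_i\cdot u_i=m_i\big(q_i\cdot\ddot a_i+l_i|\dot q_i|^2-g\,q_i\cdot e_3\big)-T_i,\qquad T=(JJ^\top)^{-1}J(\gamma-M\ddot x-\Gamma),$$
$$e_2\cdot u_i=m_i\,e_2\cdot\ddot a_i-m_il_i\ddot o_i-T_io_i .$$
Here $\ddot a_i$ equals $A_i(x)\ddot x$ plus a smooth function of $(x,\dot x)$. Hence there are smooth $H_0,H$ such that
$$\delta F=H_0(\vartheta,\dot\vartheta)+H(\vartheta)\ddot\omega+O(|o|). \tag{12}$$

*Step 3: hiding the shift.* Delay the ramp $\chi$ so that it starts at $t_0+1$. Set $\varepsilon=c_1L$ and
$$\Delta=\varepsilon\chi\,\big(\iota+H(\vartheta)\omega\big).$$
By (11),
$$\dot\Delta=\varepsilon\dot\chi\iota+O(\varepsilon X^{1/4}),\qquad \ddot\Delta=\varepsilon\ddot\chi\iota+\varepsilon\chi H\ddot\omega+O(\varepsilon X^{1/4}).$$
By (12), the terms in $\ddot\omega$ cancel in the residual. What remains is
$$g_1=\varepsilon\big(\ddot\chi\iota-\chi H_0-\dot\chi\,\partial_{\dot\vartheta}F\,\iota\big),\qquad g_2=O(\varepsilon X^{1/4}+\varepsilon^2).$$
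The matrix $\partial_{\dot\vartheta}F$ does not depend on $u$, and $\ddot\vartheta$ is bounded. So $|g_1|+|\dot g_1|\lesssim c_1L$. Since $X\le L$ and $\eta\ge L^{3/2}$,
$$|\Delta_p|\lesssim c_1L^{3/2}\le c_1\eta,\qquad |g_2|\lesssim c_1L^{5/4}\le c_1L^{7/6}\le c_1\Theta .$$
For small $c_1$, Lemma 1 gives $\varepsilon/2\le2\,\mathrm{err}+\eta/2\lesssim\mathrm{err}$. ∎

**Remark 1.** None of these proofs uses causality. The lower bounds hold even for a controller that knows all future measurements.

## IV. Disturbance Filter and Controller Design

This section attains the lower bounds. An inner loop makes the drones follow a commanded formation, and an outer loop moves that formation to steer the payload. A small probing motion lets a filter recover the pose. Until Section IV-E we assume $n<N$.

### A. Design Fundamentals

Consider a perturbed chain of $m$ vector integrators with input $\upsilon$:
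$$\lambda_j'=\lambda_{j+1}+\pi_j\ \ (j<m),\qquad \lambda_m'=\upsilon+\pi_m,\qquad \text{output }\lambda_1+\pi_0 .$$

**Lemma 2.** *For $m=2$ and $m=4$ there are strictly proper linear controllers and constants $\delta_*>0$, $C_*\ge1$, $S_*>0$ with the following property. Suppose the controller starts at zero, $|\lambda(0)|\le1$, and $|\pi|\le\delta_*$ on $[0,S]$. Then $|\lambda|,|\upsilon|\le C_*$ on $[0,S]$, and $|\lambda(S)|\le1/8$ if $S\ge S_*$.*

*Proof.* The chain is controllable and observable, so an observer-based controller makes the closed loop exponentially stable. The bounds follow by variation of constants. ∎

The design has a *rich mode* for rich teams and a *general mode* for all teams. Let $\beta>0$ be a small constant. For an accuracy level $R\le R_0:=\beta^8$, put $K=1/\beta$ in the rich mode and $K=\beta R^{-1/4}$ in the general mode. Define
$$\Omega=\max\{K,L/R\},\quad k=\min\{\Omega,\beta R^{-1/4}\},\quad \tau=\frac{\beta^3}{\Omega},\quad h=\beta\tau^2R,\quad \kappa=\sqrt{\beta/h}. \tag{13}$$
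Here $k$ and $\kappa$ are the outer and inner bandwidths, $\tau$ is the window length, and $h$ is the inner tracking accuracy.

Call $R$ *feasible* if $\eta\le\beta h$ and $L\le\beta^4R^{1/4}$. At a feasible level, (13) gives
$$k\ge1/\beta,\quad Rk^4\le\beta^4,\quad k\tau\le\beta^3,\quad L\tau\le\beta^3R,\quad L\le\beta Rk^3 . \tag{14}$$
In the general mode $k=\beta R^{-1/4}$, so there we also have $\tau^2\le\beta^2Rk^2$. Feasibility is equivalent to $R\ge R_\infty$, where
$$R_\infty=\max\{R_\eta,\ \beta^{-8/3}(\eta L^2)^{1/3},\ \beta^{-16}L^4\}, \tag{15}$$
with $R_\eta=\beta^{-10}\eta$ in the rich mode and $R_\eta=\beta^{-4}\eta^{2/3}$ in the general mode.

We take $\eta,L$ so small that $R_\infty\le R_0$ and $L\le R_0$. The parameters at level $R_0$ then depend only on $\beta$. The controller runs in stages at the levels $R_0,R_0/2,R_0/4,\dots$ and stays forever at the last feasible one. Each earlier stage consists of whole windows and lasts at least $1+S_*$.

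### B. Probing and Feedback

Fix $\sigma\in C_c^\infty((0,1);\mathbb R^{3n})$ such that the values of $\bar\sigma_i=P_i\sigma_i/T_i^*$ span $(q_i^*)^\perp$ for every $i$. In the rich mode, choose it with $A^\top\sigma\equiv0$. Scale it so that $|(m_il_i\bar\sigma_i'')_i|\le r/2$. Fix a matrix $B$ with $A^\top B=I$.

The outer loop commands a vector $w\in\mathbb R^{N-n}$. Let $\bar q_i$ be the direction of the $i$th block of $\mu^*-BZ_*w$. On a window with phase $\theta\in[0,1]$, the commanded formation is
$$\mu_i^c=\hat T_i\bar q_i+\tau^2\sigma_i(\theta),\qquad q_i^c=\frac{\mu_i^c}{|\mu_i^c|},\qquad p_i^c=a_i(0)-l_iq_i^c. \tag{16}$$
The estimates $\hat T$ and $\hat x$ are held constant on each window. Near window boundaries $q^c=\bar q$, so updating $\hat T$ causes no jump in $p^c$ or $\dot p^c$. The feedback laws are
$$u=u^*+W^{-1}(\ddot p^c+\beta\upsilon_{\rm in}),\qquad \ddot w=Rk^4\upsilon_{\rm out}. \tag{17}$$

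- The signal $\upsilon_{\rm in}$ comes from the controller of Lemma 2 with $m=2$, run in the time $\kappa t$ on the output $(y-p^c)/h$.
- The signal $\upsilon_{\rm out}$ comes from the controller with $m=4$, run in the time $kt$ on the output $Z(q^c)^\top M_0\hat x/R$.

Both controllers are reset to zero at each new stage, while $w$ and $\dot w$ are kept. Initially $w=\dot w=0$, $\hat x=0$, $\hat d=0$ and $\hat T=T^*$.

### C. Windowed Pose and Disturbance Filter

Let $b_{i1},b_{i2}$ be an orthonormal basis of $(q_i^*)^\perp$. The six functions $1,\theta,\theta^2,\theta^3,b_{i1}\cdot\bar\sigma_i,b_{i2}\cdot\bar\sigma_i$ are linearly independent, because a polynomial of compact support in $(0,1)$ vanishes. So there are $\psi_{ij}\in C_c^\infty(0,1)$, $j=1,2$, with
$$\psi_{ij}\perp1,\theta,\theta^2,\theta^3,\qquad \int_0^1\psi_{ij}\bar\sigma_i\,d\theta=b_{ij}. \tag{18}$$

On a window, let $\Pi$ be the $L^2$ projection onto polynomials of degree at most two. Its norm on $L^\infty$ is an absolute constant. Let $U_i$ be any double primitive of $u_i$, and let $A^+$ be a left inverse of $A$. At the end of the window, the pose estimate is updated by
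$$\tilde x=M_0^{-1}\sum_iA_i^\top(U_i-m_iy_i),\qquad \ell_{ij}=-\tau^{-2}\big\langle\psi_{ij},\,q_i^c\cdot A_i(\tilde x-\Pi\tilde x)\big\rangle,$$
$$\hat x=A^+(\ell_{i1}b_{i1}+\ell_{i2}b_{i2})_i . \tag{19}$$

For the disturbances, put $f_i=m_i\ddot p_i-u_i-m_ige_3=\mu_i+d_i$. A subscript $y$ on a bracket means that the two derivatives are moved off $p_i$ by parts, and $p_i$ is then replaced by $y_i$. Let $\hat d_i$ be the least-squares solution of
$$\langle\psi_{ij},q_i^c\rangle\times\hat d_i=\langle\psi_{ij},q_i^c\times f_i\rangle_y,\qquad j=1,2. \tag{20}$$
Let $\hat d_0$ be the projection of $\sum_iA_i^\top(\langle\psi_0,f_i\rangle_y-\hat d_i)-\gamma$ onto the ball of radius $D$. Finally, let $\hat T$ be the least-squares solution of $J(\bar q)^\top\hat T=\gamma+\hat d_0$.

### D. Closed-loop Analysis

**Proposition 3.** *There are $\beta,D_0>0$ such that, for $D\le D_0$ and all sufficiently small $\eta>0$ and $L\ge0$, this controller is admissible. It achieves*
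$$\mathrm{err}\lesssim\eta+(\eta L^2)^{1/3}+L^4\quad\text{in the rich mode},$$
$$\mathrm{err}\lesssim\eta^{2/3}+(\eta L^2)^{1/3}+L^4\quad\text{in the general mode}.$$

*Proof.* Until $\beta$ is fixed in Step 6, implied constants are independent of $\beta$ and $R$. The bound $D_0\le\beta^2$ is chosen after $\beta$, small compared with all scales of the first stage. Write $Z_c=Z(q^c)$ and define
$$e=p-p^c,\qquad \zeta=Z_c^\top M_0x,\qquad v=Z_c^\top M_0\dot x-\dot Z_c^\top M_0x,\qquad \alpha=Z(\bar q)^\top(\gamma+d_0),$$
$$\lambda_{\rm in}=\Big(\frac eh,\frac{\dot e}{h\kappa}\Big),\qquad \lambda_{\rm out}=\Big(\frac\zeta R,\frac v{Rk},\frac\alpha{Rk^2},\frac{\dot w}{Rk^3}\Big).$$
By the choice of $D_0$, both scaled states start with norm at most one. We work on the maximal initial time interval on which
$$|\lambda_{\rm in}|,\ |\lambda_{\rm out}|,\ |\upsilon_{\rm in}|,\ |\upsilon_{\rm out}|\le2C_*,\qquad |z|+|w|\le\beta^{3/2}, \tag{21}$$
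and improve each of these bounds.

*Step 1: thrust and inner loop.* By (14) and (21), $|\dot w|+|\ddot w|+\tau\lesssim\beta^4$. Since $|\hat d_0|\le D$ and $\gamma=J(q^*)^\top T^*$, we have $\hat T=T^*+O(\beta)$. Differentiating (16) gives
$$|q^c-q^*|\lesssim|w|+\tau^2,\qquad |\dot q^c|\lesssim\beta^4,\qquad \ddot q_i^c=\bar\sigma_i''(\theta)+O(\beta).$$
In particular, on each window,
$$q_i^c=(\text{an affine function of }t)+\tau^2\bar\sigma_i(\theta)+O(\beta\tau^2). \tag{22}$$
By (17), $u_i-u_i^*=-m_il_i\bar\sigma_i''+O(\beta)$. So (3) holds for small $\beta$, and $q_i^*\cdot(u_i-u_i^*)=O(\beta)$. Now (6) gives
$$|\mu-\mu^*|+|\ddot x|\lesssim\beta,\qquad \ddot e=\beta\upsilon_{\rm in}+O(\beta^{3/2}).$$
Since $h\kappa^2=\beta$ and $\eta\le\beta h$, the state $\lambda_{\rm in}$ obeys the chain with $m=2$ and $|\pi|\lesssim\beta^{1/2}$.

*Step 2: the cable constraints.* Put $\tilde a_i=a_i(x)-a_i(0)$. Then $l_iq_i=l_iq_i^c+\tilde a_i-e_i$. Taking squared norms gives
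$$q_i^c\cdot A_ix+\varrho_i=O(h),\qquad \varrho_i:=q_i^c\cdot(\tilde a_i-A_ix)+\frac{|\tilde a_i|^2}{2l_i}=O(|x|^2). \tag{23}$$
Thus $J(q^c)x=O(|x|^2+h)$, and
$$x=Z_c(Z_c^\top M_0Z_c)^{-1}\zeta+O(|x|^2+h). \tag{24}$$
It follows that $|x|\lesssim R$ and $|q-q^c|\lesssim R$.

Apply (8) backward over a time $\sqrt{R/\beta}\le1$, which reaches at most into the preceding stage. This gives $|\dot x|^2\lesssim\beta R$. For $t<\sqrt{R/\beta}$, the same bound follows from $|\dot x|\le D+O(\beta t)$. Consequently $|\ddot\varrho_i|\lesssim\beta R$.

Finally, $\dot\zeta=v+2\dot Z_c^\top M_0x=O(Rk)$. By (24), the oscillation of $x$ over a window satisfies
$$\operatorname{osc}x\lesssim\tau Rk+R^2+h\lesssim\beta R. \tag{25}$$

*Step 3: the pose estimate.* Eliminating $A^\top\mu$ between (1a) and (1b) gives
$$M_0\ddot x-\sum_iA_i^\top(u_i-m_i\ddot p_i)=\gamma+d_0+\sum_iA_i^\top(m_ige_3+d_i)-(A(x)-A)^\top\mu^*+O(\beta R).$$
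The remainder collects $(M(x)-M_0)\ddot x$, $\Gamma$ and $(A(x)-A)^\top(\mu-\mu^*)$. By (25) and $L\tau\le\beta R$, the right side is constant on a window up to $O(\beta R)$. Integrating twice, and using $h=\beta\tau^2R\ge\eta$, we obtain
$$x-\Pi x=\tilde x-\Pi\tilde x+O(h). \tag{26}$$

Testing (23) and using (9) gives $\langle\psi_{ij},q_i^c\cdot A_ix\rangle=O(h)$. Next insert (22) into $\langle\psi_{ij},q_i^c\cdot A_i\Pi x\rangle$. The affine part times $\Pi x$ is a cubic polynomial, which $\psi_{ij}$ annihilates. By (25), $\Pi x=x_{\rm end}+O(\beta R)$, where $x_{\rm end}$ is the value at the end of the window. So (18) gives
$$\langle\psi_{ij},q_i^c\cdot A_i\Pi x\rangle=\tau^2\,b_{ij}\cdot A_ix_{\rm end}+O(h).$$
Subtracting these two identities and using (26) yields $\ell_{ij}=b_{ij}\cdot A_ix_{\rm end}+O(\beta R)$. The remaining component is $q_i^*\cdot A_ix=O(\beta R)$, by (23). Hence $\hat x=x_{\rm end}+O(\beta R)$, and by (25),
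$$|\hat x-x|\lesssim\beta R \tag{27}$$
throughout the next window. A change of stage only doubles the constant. In the very first window, (27) follows from $|x(0)|\le D$ and (25).

*Step 4: the disturbance estimate.* Replacing $p$ by $y$ changes each bracket by $O(\eta/\tau^2)=O(R)$. We also have $q_i^c\times(f_i-d_i)=T_i\,q_i^c\times q_i=O(R)$, and $d$ varies by at most $R$ on a window. So the true $d_i$ at the end of the window satisfies (20) up to $O(R)$.

By (18) and (22), $\langle\psi_{ij},q_i^c\rangle=\tau^2(b_{ij}+O(\beta))$. Therefore $|\hat d_i-d_i|\lesssim R/\tau^2$. Testing (1b) with $\psi_0$ and using (9) then gives $|\hat d_0-d_0|\lesssim R/\tau^2$, since projection onto the ball does not increase the error.

Let $\varpi=\gamma+d_0-J(\bar q)^\top\hat T$. At an update time, the definition of $\hat T$ gives $\varpi=Z(\bar q)\alpha+O(|\hat d_0-d_0|)$. During the next window, $\varpi$ changes by $O(L\tau+\tau Rk^3)$. Hence, by (14) and (21),
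$$|\varpi|\lesssim R/\tau^2. \tag{28}$$
This persists across stages because $\tau$ never increases. It holds in the first window by the choice of $D_0$.

*Step 5: the outer loop.* We have $\mu_i=T_iq_i^c+O(R)$ and $J(q^c)Z_c=0$. Thus (1b) gives
$$\dot v=Z_c^\top M_0\ddot x-\ddot Z_c^\top M_0x=Z_c^\top(\gamma+d_0)+O(R).$$
Since $Z_c^\top A^\top\mu^c=0$ and $J(\bar q)Z(\bar q)=0$,
$$Z_c^\top(\gamma+d_0)=Z_c^\top(\varpi-\tau^2A^\top\sigma),\qquad \alpha=Z(\bar q)^\top\varpi .$$
Now $|q^c-\bar q|\lesssim\tau^2$ and (28) give
$$\dot v=\alpha+O(R+\tau^2|A^\top\sigma|)=\alpha+O(\beta^2Rk^2).$$
The last step uses $A^\top\sigma=0$ in the rich mode and $\tau^2\le\beta^2Rk^2$ in the general mode.

By the definition of $\bar q$, the matrix $Z(\bar q)^\top$ annihilates $A^\top(\mu^*-BZ_*w)=\gamma-Z_*w$. So $\alpha=Z(\bar q)^\top(Z_*w+d_0)$, which implies
$$|w|\lesssim|\alpha|+D,\qquad \dot\alpha=\dot w+O(L+\beta|\dot w|)=\dot w+O(\beta Rk^3).$$
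Together with $\dot\zeta=v+O(R)$, (17) and (27), this shows that $\lambda_{\rm out}$ obeys the chain with $m=4$ and $|\pi|\lesssim\beta$.

*Step 6: closing the bounds.* Steps 1, 2 and 5 give
$$|z|+|w|\lesssim D+Rk^2+\beta^4+\sqrt{\beta R}+h\kappa\lesssim\beta^2 .$$
Fix $\beta$ so small that this is at most $\beta^{3/2}/2$ and that both chains have $|\pi|\le\delta_*$. By Lemma 2, a stage that starts with scaled states of norm at most one keeps the first four quantities in (21) below $C_*$. It ends with scaled states of norm at most $1/8$, since $k,\kappa\ge1$.

Halving $R$ at most doubles $\Omega$ and does not decrease $k$. So each scale shrinks by a factor of at most $8$, and the next stage also starts with norm at most one. Hence (21) never fails, and the solution is global and satisfies (3). In the last stage $|x|\lesssim R<2R_\infty$, and (15) gives the claim. ∎

### E. The Remaining Cases

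**Proposition 4.** *If $n=N$ and $D,\eta$ are sufficiently small, then $\mathcal E\lesssim\eta$.*

*Proof.* Use only the inner loop, with $p^c=p^*$ and $\kappa=\sqrt{\beta/h}$. Halve $h$ in stages, from $\beta^8$ to the last value that is at least $\eta/\beta$. Now $p$ alone is a chart, so $|x|\lesssim|e|\lesssim h$ and $|z|\lesssim h+h\kappa\lesssim\beta^2$. Steps 1 and 6 above apply with the outer loop omitted. ∎

For the bar with slow drift, fast probing shakes the payload more than necessary. We instead vary the internal force in (2) as
$$s(t)=s^*+\varepsilon(1-\cos t),$$
with a small fixed $\varepsilon>0$. For small constant $d$, the cable forces $\mu(s(t))+Bd_0$ keep $x\equiv0$. Through (1c) and (1a) they determine a periodic state $\mathsf s^r(t,d)$ and input $u^r(t,d)$, where $\mathsf s=(\vartheta,\dot\vartheta)$. Both are smooth in $d$, and $\mathsf s^r(0,0)$ is the hover state.

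**Lemma 3.** *For the two-drone bar, the linearization at hover is controllable. The plant extended by $\dot d=0$ and linearized along $(\mathsf s^r(t,0),u^r(t,0))$ is observable from $p$.*

The proof is in the Appendix.

**Proposition 5.** *For the two-drone bar with sufficiently small $D,\eta,L$, we have $\mathcal E\lesssim\eta+L$.*

*Proof.* Choose a gain $K_c$ that stabilizes the linearization at hover. Fix $\varepsilon$ so small that $K_c$ also stabilizes the periodic linearization and the nominal reference lies in half of the envelope.

An observable periodic linear system is uniformly completely observable. A uniformly completely observable system with bounded coefficients has a bounded output-injection gain $K_o(t)$ that makes it uniformly exponentially stable [16]. Take a copy of the extended nonlinear plant, add $K_o(t)(y-\hat p)$, and start it at the nominal state. Apply
$$u=u^r(t,\hat d)+K_c\big(\hat{\mathsf s}-\mathsf s^r(t,\hat d)\big).$$
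The errors $\epsilon_1=(\hat{\mathsf s}-\mathsf s,\hat d-d)$ and $\epsilon_2=\mathsf s-\mathsf s^r(t,d(t))$ satisfy
$$\dot\epsilon_1=F_1(t)\epsilon_1+O\big((|\epsilon|+D)|\epsilon_1|+\eta+L\big),$$
$$\dot\epsilon_2=F_2(t)\epsilon_2+O\big(|\epsilon_1|+(|\epsilon_2|+D)|\epsilon_2|+L\big),$$
where $F_1$ and $F_2$ are bounded and uniformly exponentially stable.

Let $V_1,V_2$ be quadratic Lyapunov functions for $F_1,F_2$, and put $V=CV_1+V_2$ with $C$ large. While $|\epsilon|+D$ is small, $\dot V\le-cV+O((\eta+L)^2)$ for some $c>0$. Since $|\epsilon(0)|\lesssim D$, the solution stays in the envelope and $\limsup|\epsilon|\lesssim\eta+L$. Finally, $|x|\lesssim|\epsilon_2|$. ∎

**Proof of Theorem 1.** Propositions 1 and 2 give all the lower bounds. For the upper bound in (a), use Proposition 5 if $L\le\eta^{2/3}$, and the general mode of Proposition 3 otherwise. The rich mode gives (b), and Proposition 4 gives (c). The general mode gives (d), because $\eta\le L^2$ implies $\eta^{2/3}\le(\eta L^2)^{1/3}$. ∎

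**Remark 2.** The exponents have a simple reading. A probing window of length $\tau$ locates the payload to within about $\eta/\tau^2+L\tau$, whose minimum has order $(\eta L^2)^{1/3}$. Unless the probing force is internal, it also shakes the payload by about $\tau^4$. Balancing this against $\eta/\tau^2$ gives $\eta^{2/3}$. The term $L^4$ does not involve sensing: bounded thrust cannot tilt the cables fast enough to cancel every gust.

## V. Conclusion

Near a nondegenerate hover, drone positions suffice to place the payload with an error that tends to zero with the noise and the drift, even when small disturbances act on every body. We determined the optimal order of this error for the two-drone bar, for rich teams, and for teams with $n=N$. The loss of observability found in [1] limits every controller that settles, and sustained probing overcomes it.

The results are local, and the constants are conservative. We have not tested the designs in simulation or flight. The model takes the thrust vector as an ideal input and position as the only measurement, so attitude dynamics or independent inertial sensors may change the exponents. The case $n>N$ is not covered, and the exact order for a single drone with $\eta>L^2$ is not determined in general.

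## Appendix: Proof of Lemma 3

*Controllability.* Tildes denote variations. At hover, (1b) linearizes to a second-order equation for $\tilde x$ forced by $-A^\top\tilde\mu$. Since $A^\top$ is onto, any smooth $\tilde x(t)$ is realized by a smooth $\tilde\mu(t)$. We can prescribe $\tilde\mu$ and its derivative at both ends by choosing there the second and third derivatives of $\tilde x$ and the component of $\tilde\mu$ in $\ker A^\top$. Then $\tilde q_i=P_i\tilde\mu_i/T_i^*$, and (1a) gives the input. So any two states can be joined.

*Observability.* Consider a solution of the periodic linearization with $\tilde u=0$, $\tilde p\equiv0$ and $\tilde d$ constant. Put $T_i(s)=|\mu_i(s)|$, and let $P_i(s)$ project onto $\mu_i(s)^\perp$. Both are real analytic on $\mathbb R$, because $q_0^*$ is not vertical. By (1a), $\tilde\mu_i=-\tilde d_i$ is constant. With $J_0$ the moment of inertia of the bar, (1c) and (1b) give
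$$\tilde p_0+\rho_1\phi=\frac{l_1P_1(s)\tilde\mu_1}{T_1(s)},\qquad \tilde p_0-\rho_2\phi=\frac{l_2P_2(s)\tilde\mu_2}{T_2(s)},$$
$$\ddot{\tilde p}_0=\text{const},\qquad J_0\ddot\phi+\rho\,s\,\phi=\text{const}.$$

The first line expresses $\tilde p_0$ as an analytic function of $s$ that tends to zero as $|s|\to\infty$. As a function of time, $\tilde p_0$ is periodic with constant second derivative, so it is constant. By analyticity it is zero.

Then $\phi$ is orthogonal to both $q_0^*$ and $\mu_1(s)$, so $\phi=b\,e_2/T_1(s)$ for a constant $b$. Put $s_c=s^*+\varepsilon$. Then $\dot s^2=\varepsilon^2-(s-s_c)^2$ and $\ddot s=-(s-s_c)$. With $Q=1/T_1$, the equation for $\phi$ becomes
$$b\Big[J_0\big(\varepsilon^2-(s-s_c)^2\big)Q''(s)-J_0(s-s_c)Q'(s)+\rho\,s\,Q(s)\Big]=\text{const}.$$
This holds on an interval of $s$, and hence on all of $\mathbb R$. The bracket tends to $\pm\rho$ as $s\to\pm\infty$, so $b=0$.

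Thus $P_i(s)\tilde\mu_i=0$ on an interval on which the direction of $\mu_i(s)$ varies. This forces $\tilde\mu_i=0$, so $\tilde d_i=0$ and $\tilde q_i=0$. Finally, (1b) gives $\tilde d_0=0$. ∎
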